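\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal vs. attracting equilibria for joint fictitious play
in three-player symmetric zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buck, Babyak, Dichter, Jiang, and Zumbrun used joint fictitious play to
approximate the value $V_A\le 0$ of an asynchronous coalition in a symmetric
zero-sum game, and asked whether it converges and which equilibria attract it.
We show that, in almost every three-player game, no run converges to a non-pure
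symmetric equilibrium that is even locally optimal for the coalition. In almost
every three-player game with $V_A=0$, each run either converges to a pure
equilibrium or has an error that exceeds a fixed positive constant infinitely
often. This holds for all initial data, all tie-breaking rules, and all step
sizes at most $1/2$ that weight later rounds at least as heavily as earlier ones.
In an explicit $3\times3\times3$ game the total regret of every such run has
lower limit at least $4/7$, and no such run converges in any nearby game.
On another open set of games, classical runs in which the two coalition members
act alike always return the wrong value zero. Finally, it is undecidable whether
a given run converges.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
In this paper, we prove lower bounds for the ``joint'' fictitious play studied in
\cite{BBDJZ} as a method of finding optimal asynchronous coalitions. By a
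\emph{game} we mean a symmetric zero-sum game with three players and $N$
strategies. It is given by the payoffs $P_{ijk}$ to player 1, subject to
\begin{equation}\label{sym}
P_{ijk}=P_{ikj},\qquad P_{ijk}+P_{jik}+P_{kij}=0.
\end{equation}
``Almost every'' refers to Lebesgue measure on this vector space. Write
$P(x,y,z)$ for the associated trilinear form, $\Delta\subset\R^N$ for the simplex
of mixed strategies, and $e_i$ for its vertices.

If players 2-3 cooperate but must randomize independently, the least payoff to
which they can hold player 1 is the \emph{asynchronous value}
\[
V_A=\min_{y,z\in\Delta}\phi(y,z),\qquad \phi(y,z):=\max_i P(e_i,y,z).
\]
A \emph{symmetric equilibrium} is a strategy $p$ with $\phi(p,p)=0$. One always
exists \cite{N}, so $V_A\le0$. The game is called \emph{fair} if $V_A=0$.

In \emph{joint fictitious play}, players 2-3 pool their winnings, and each of the
three players replies to the past averages of the other two. A \emph{run} starts
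from any $(x_1,y_1,z_1)\in\Delta^3$. At time $t$ one chooses $i_t$ maximizing
$P(e_i,y_t,z_t)$, $j_t$ minimizing $P(x_t,e_j,z_t)$, and $k_t$ minimizing
$P(x_t,y_t,e_k)$, with ties broken arbitrarily, and sets
\begin{equation}\label{jfp}
(x_{t+1},y_{t+1},z_{t+1})
=(1-\theta_t)(x_t,y_t,z_t)+\theta_t(e_{i_t},e_{j_t},e_{k_t}).
\end{equation}
Throughout, the step sizes of a run may be any sequence with
\begin{equation}\label{steps}
0<\theta_t\le 1/2,\qquad 1/\theta_{t+1}\le 1+1/\theta_t.
\end{equation}
The second condition says that later rounds receive at least as much weight as
earlier ones. It admits the \emph{classical} rule $\theta_t=1/(t+1)$, the
accelerated rule $\theta_t=\max\{1/(t+1),.001\}$ of \cite[\S 8]{BBDJZ}, constant
steps, and $\theta_t=2/(t+3)$.

The \emph{total regret} of a triple is
\begin{equation}\label{W}
W(x,y,z):=\phi(y,z)-\min_jP(x,e_j,z)-\min_kP(x,y,e_k)+P(x,y,z)\ge0.
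\end{equation}
Its zeros are the \emph{joint Nash equilibria}. They include $(p,p,p)$ for every
symmetric equilibrium $p$. By a theorem of von Stengel and Koller \cite{vSK},
every global minimizer of $\phi$ also extends to a joint Nash equilibrium.

\subsection{Objectives}
In \cite[\S 6.4]{BBDJZ}, joint fictitious play appeared to converge in every trial
on Odds-Evens and on three-player Rock-Paper-Scissors. On random games
\cite[\S 8]{BBDJZ} it often failed to settle, or returned zero although $V_A<0$,
and a change of step size helped only in part. In \cite[\S A.1]{BBDJZ} the authors
ask whether the method converges, which joint Nash equilibria attract it, and
whether these questions admit a general treatment; see also \cite[\S 1.2]{BLPWZ}.
Our aim is to determine how much of this failure is intrinsic to the method.

The question has an interest beyond numerics. Fictitious play approaches the set
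of equilibria in two-player zero-sum games \cite{R}, though possibly slowly
\cite{ALW}, and in games of identical interests \cite{MS}. A team facing one
opponent is the simplest combination of these two classes, and its approximate
equilibria can be computed efficiently by other means \cite{AKPVM}.

Failure of fictitious play in general games goes back to Shapley \cite{Sh} and
Jordan \cite{J}; see also \cite{KS}. Failure of gradient methods in games between
two teams is shown in \cite{KPV}, and complexity barriers for symmetric equilibria
in min-max and team problems in \cite{APSY}. Closest to our work are the results
of Gaunersdorfer-Hofbauer \cite{GH} and Bena\"im-Hofbauer-Hopkins \cite{BHH}, that
interior equilibria of positive definite games are unstable for one-population
best reply dynamics. When all three players start alike and break ties alike,
\eqref{jfp} is a one-population process, and our first example then becomes their
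unstable Rock-Paper-Scissors. We know of no earlier proof that fictitious play can
fail from every initial condition in a game of a team against one opponent.

\subsection{Results}
Our main result, Theorem \ref{main}, is that for almost every game there is a
$\delta>0$ such that every run has the following two properties.

\smallskip
(i) \emph{If $p$ is a non-pure symmetric equilibrium and $(p,p)$ is a local
minimizer of $\phi$, then}
\[
\limsup_{t\to\infty}\,\max\{|y_t-p|,|z_t-p|\}\ge\delta .
\]

(ii) \emph{If the game is fair, then either the run converges to a pure symmetric
equilibrium, or}
\[
\limsup_{t\to\infty}\,\big(\phi(y_t,z_t)-V_A\big)\ge\delta .
\]

\noindent
Thus, in almost every game, a run that converges to a non-pure limit with payoff
zero has returned the wrong value.

We give three examples. First, adding a side bet to the ``odd man out''
Rock-Paper-Scissors of \cite{BBDJZ} gives a fair $3\times3\times3$ game in which
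$\liminf W\ge4/7$ along every run (Proposition \ref{ex1}). No run converges in any
nearby game (Corollary \ref{open}). Second, in all games near the ``odd man in''
version we have $V_A<0$, yet every run with $y_t\equiv z_t$ and $\theta_t\to0$
returns zero (Proposition \ref{ex2}). Third, no algorithm decides whether a given
classical run converges (Proposition \ref{ex3}).

Following the regret along a run is a classical device \cite{MSS,HS,BHH}. Two
further ideas are needed here. The first is that local optimality of a symmetric
profile forces exactly the definiteness that makes regret grow when the coalition
members move together. The second deals with rounds in which they do not move
together, where the usual estimate has the wrong sign. We test each member's
regret against the \emph{partner's} last move, and the resulting error telescopes.

\subsection{Plan of the paper}
In Section \ref{s:regret} we derive the basic inequality. Sections \ref{s:eg1} and
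\ref{s:eg2} treat the two Rock-Paper-Scissors examples, Section \ref{s:gen} treats
general games, and Section \ref{s:eg3} proves undecidability. Section \ref{s:disc}
lists open problems. Appendix \ref{s:bdd} proves a boundedness lemma used in
Section \ref{s:gen}.

\section{Regret along a run}\label{s:regret}

\subsection{Notation}
For $I\subset\{1,\dots,N\}$, let $H_I$ be the space of vectors supported in $I$
whose coordinates sum to zero, and let $H:=H_{\{1,\dots,N\}}$. For $x\in\R^N$,
define the symmetric bilinear form
\[
S_x(\eta,\zeta):=-P(x,\eta,\zeta),\qquad S_x[\eta]:=S_x(\eta,\eta).
\]
From \eqref{sym} we have
\begin{equation}\label{id}
P(x,y,y)=-2P(y,x,y),\qquad P(y,y,y)=0.
\end{equation}
With $m=(y+z)/2$ and $h=(y-z)/2$, this gives
\begin{equation}\label{faircrit}
\phi(y,z)\ge P(m,m+h,m-h)=S_m[h].
\end{equation}
So the game is fair if $S_x$ is positive semidefinite on $H$ for all $x\in\Delta$.

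Given a run, put $T_1=1$, $T_{t+1}=T_t/(1-\theta_t)$, and
$w_t=T_{t+1}-T_t=\theta_tT_{t+1}$. Then $T_{t+1}y_{t+1}=T_ty_t+w_te_{j_t}$, and
likewise for $x$ and $z$. By \eqref{steps}, the weights $w_t$ are nondecreasing,
so $T_t\to\infty$. In particular, the limit of a convergent run is a joint Nash
equilibrium, because a strategy that is not a best reply at the limit is played
only finitely often. Set
\[
W_t:=W(x_t,y_t,z_t),\qquad d_t:=e_{j_t}-e_{k_t},\qquad
D_t:=T_t(y_t-z_t),\qquad \Phi_t:=\tfrac12S_{x_t}[D_t],
\]
so that $D_{t+1}=D_t+w_td_t$.

\subsection{The exchange inequality}
In the next lemma we drop the index $t$, mark time $t+1$ by a prime, and write
$\xi=e_{i_t}-x_t$, $\eta=e_{j_t}-y_t$, $\zeta=e_{k_t}-z_t$.

\begin{lemma}\label{key}
At every step of every run,
\begin{equation}\label{mono}
S_x(d,D)\le0
\end{equation}
and
\begin{equation}\label{exch}
T'W'-TW\ \ge\ \frac{\Phi'-\Phi}{w}
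+w\Big((1-\theta)(S_x+S_{x'})(\eta,\zeta)+\tfrac12S_{x'}[d]\Big)
-\frac{S_\xi[D]}{2T'}.
\end{equation}
\end{lemma}

\begin{proof}
The function $W$ is the maximum over $a,b,c\in\Delta$ of
\[
G_{a,b,c}(x,y,z):=P(a-x,y,z)-P(x,b-y,z)-P(x,y,c-z),
\]
and the maximum is attained at best replies. Since $P_{ijk}=P_{ikj}$,
\begin{equation}\label{swap}
G_{a,c,b}(x,y,z)=G_{a,b,c}(x,y,z)+S_x(b-c,y-z).
\end{equation}
Let $(\xi,\eta,\zeta)=(a-x,b-y,c-z)$ and
$(x',y',z')=(x,y,z)+\theta(\xi,\eta,\zeta)$. Then
\[
G_{a,b,c}(x',y',z')
=(1-\theta)\big(P(\xi,y',z')-P(x',\eta,z')-P(x',y',\zeta)\big).
\]
On expanding, the terms $P(\xi,\eta,z)$ and $P(\xi,y,\zeta)$ cancel, and we obtain
\begin{equation}\label{move}
G_{a,b,c}(x',y',z')
=(1-\theta)\big(G_{a,b,c}(x,y,z)+\theta(S_x+S_{x'})(\eta,\zeta)\big).
\end{equation}

Now take $(a,b,c)=(e_{i_t},e_{j_t},e_{k_t})$, so that $G_{a,b,c}(x,y,z)=W$. Then
\eqref{swap} gives \eqref{mono}. At the next time we use the exchanged replies,
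$W'\ge G_{a,c,b}(x',y',z')$. By \eqref{swap} and \eqref{move},
\[
T'W'\ge TW+w(1-\theta)(S_x+S_{x'})(\eta,\zeta)+S_{x'}(d,D').
\]
Finally, $D=D'-wd$ and $S_{x'}=S_x+\theta S_\xi$ give
\[
S_{x'}(d,D')=\frac{S_{x'}[D']-S_{x'}[D]}{2w}+\frac w2S_{x'}[d]
=\frac{\Phi'-\Phi}{w}-\frac{S_\xi[D]}{2T'}+\frac w2S_{x'}[d].\qedhere
\]
\end{proof}

The first term on the right of \eqref{exch} is harmless when $\Phi$ is bounded
below. Indeed, if $\Phi_t\ge-L$ for $t\ge t_1$, then monotonicity of the weights
gives, for all $t>t_1$,
\begin{equation}\label{tele}
\sum_{s=t_1}^{t-1}\frac{\Phi_{s+1}-\Phi_s}{w_s}
\ \ge\ \sum_{s=t_1}^{t-1}\Big(\frac{\Phi_{s+1}+L}{w_{s+1}}-\frac{\Phi_s+L}{w_s}\Big)
\ \ge\ -\frac{\Phi_{t_1}+L}{w_{t_1}}.
\end{equation}

\section{Example 1: odd man out with a side bet}\label{s:eg1}
Every $N\times N$ matrix $B$ defines a game by
\begin{equation}\label{PB}
P^B_{ijk}:=B_{ij}+B_{ik}-B_{jk}-B_{kj}.
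\end{equation}
The odd man out (OMO) and odd man in (OMI) games of \cite{BBDJZ} are the cases
$B=\mathrm{Id}$ and $B=-\mathrm{Id}$. We take
\begin{equation}\label{B}
B=\begin{pmatrix}1&-3&3\\3&1&-3\\-3&3&1\end{pmatrix},
\qquad P(x,y,z)=x\cdot B(y+z)-2y\cdot z\quad\text{on }\Delta^3 .
\end{equation}
This is (OMO), with each pair of players also settling an ordinary game of
Rock-Paper-Scissors for a stake of $3$. On $H$ we have
$S_x(\eta,\zeta)=2\eta\cdot\zeta$ for $x\in\Delta$, and $S_\xi=0$ for $\xi\in H$.
The game is fair by \eqref{faircrit}. Put
\[
u=(\tfrac13,\tfrac13,\tfrac13),\qquad r=|y+z-2u|\le\sqrt{8/3},
\]
and note that $4y\cdot z\le|y+z|^2=r^2+4/3$.

\subsection{Away from the center}
We have $Bu=u$, $BH\subset H$, and $|Bh|^2=28|h|^2$ for $h\in H$. Also
$\max_ih_i\ge|h|/\sqrt6$ for $h\in H$. Testing both minima in \eqref{W} at $u$
therefore gives
\begin{equation}\label{static}
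W\ \ge\ \max_i\big(B(y+z)\big)_i+\tfrac23-4y\cdot z\ \ge\ \sqrt{14/3}\;r-r^2 .
\end{equation}
In any game, taking $(a,b,c)=(x,y,z)$ in \eqref{swap} gives
\begin{equation}\label{WS}
W(x,y,z)\ge S_x[y-z].
\end{equation}
Thus $W=0$ forces $y=z=u$. Indifference of player 2 then makes $B^Tx$ constant,
so $x=u$.

\subsection{Near the center}
Here $\Phi=|D|^2\ge0$, and \eqref{exch} reads
\[
T'W'-TW\ge(\Phi'-\Phi)/w+w\big(4(1-\theta)\,\eta\cdot\zeta+|d|^2\big).
\]
Add four times the identity
$T'y'\cdot z'-Ty\cdot z=w\big(e_j\cdot e_k-(1-\theta)\,\eta\cdot\zeta\big)$.
Since $4e_j\cdot e_k+|d|^2=|e_j+e_k|^2\ge2$, the quantity $T(W+4y\cdot z)$
increases at each step by at least $(\Phi'-\Phi)/w+2w$. Summing with the help of
\eqref{tele}, we find
\begin{equation}\label{dynamic}
W_t\ \ge\ 2-4y_t\cdot z_t-O(1/T_t)\ \ge\ \tfrac23-r_t^2-O(1/T_t).
\end{equation}

When $r_t^2\le2/21$, this is at least $4/7-O(1/T_t)$. On the remaining range
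$2/21\le r^2\le8/3$, the right side of \eqref{static} is concave in $r$, with
endpoint values $4/7$ and $(\sqrt{112}-8)/3>4/7$. We have proved the following.

\begin{proposition}\label{ex1}
The game \eqref{B} is fair, and $(u,u,u)$ is its only joint Nash equilibrium.
Every run satisfies
\[
\liminf_{t\to\infty}W(x_t,y_t,z_t)\ge4/7 .
\]
In particular, no subsequence of any run converges to a joint Nash equilibrium.
\end{proposition}

\section{Example 2: odd man in and its neighbors}\label{s:eg2}
Suppose instead that $S_x$ is negative semidefinite on $H$ for every $x\in\Delta$.
Consider a run with $y_t=z_t$ for all $t$ and $\theta_t\to0$. We use the argument
of Hofbauer and Sorin \cite{HS} for concave-convex games.

Interpolate $(x_t,y_t)$ linearly at the times $\sum_{s<t}\theta_s$, which tend to
infinity. The interpolant is Lipschitz, and the best reply correspondences have
closed graphs and convex values. By the standard compactness argument \cite{BHS},
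each accumulation point of the run is therefore the value at $\tau=0$ of a
Lipschitz curve $(x,y):\R\to\Delta^2$, such that $a=x+\dot x$ and $b=y+\dot y$ are
best replies of players 1 and 2 at $(x,y,y)$ for almost every $\tau$.

Fix such a $\tau$ at which $W(x,y,y)$ is differentiable, and freeze $a$ and $b$.
Along the curve, $W\ge G_{a,b,b}$, with equality at $\tau$. So the two derivatives
agree there, and differentiating \eqref{move} at $\theta=0$ gives
\[
\dot W=-W+2S_x[\dot y]\le-W.
\]
Since $W$ is nonnegative and bounded on all of $\R$, it vanishes. Thus every
accumulation point $(x,y,y)$ is a joint Nash equilibrium.

At such a point, $y$ satisfies the first-order condition for minimizing the convex
function $v\mapsto P(x,v,v)$ on $\Delta$. Hence
\[
0\le\phi(y,y)=P(x,y,y)\le P(x,x,x)=0 .
\]

For (OMI) with $N=3$, we have $S_x[h]=-2|h|^2$ on $H$ and
$\phi\big(e_1,(e_2+e_3)/2\big)=-1/2$. Negative definiteness and the inequality
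$V_A<0$ both persist under perturbation. This proves the following.

\begin{proposition}\label{ex2}
If $S_x$ is negative semidefinite on $H$ for all $x\in\Delta$, then every run with
$y_t\equiv z_t$ and $\theta_t\to0$ satisfies $W_t\to0$, $P(x_t,y_t,z_t)\to0$, and
$\phi(y_t,z_t)\to0$. This applies to every game sufficiently close to
Rock-Paper-Scissors (OMI), although these games have $V_A<0$.
\end{proposition}

\begin{remark}
If players 2-3 start from independent uniformly chosen pure strategies and use the
same deterministic tie-breaking rule, then $y_t\equiv z_t$ with probability $1/N$.
This is one source of the spurious zeros seen in the experiments of \cite{BBDJZ}.
\end{remark}

\section{General $N\times N\times N$ games}\label{s:gen}

\subsection{Repulsion}
The following result, like Lemma \ref{key}, uses only the symmetry
$P_{ijk}=P_{ikj}$. It therefore applies to any team of two interchangeable players
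facing one opponent.

\begin{proposition}\label{repel}
Let $(q,p,p)$ be a joint Nash equilibrium, and let $I$ be the set of pure best
replies of player 2 there. Suppose that $S_q$ is positive definite on $H_I$ and
that $2p\notin\Z^N$. Then there is a $\delta>0$ such that no run satisfies
\begin{equation}\label{stay}
|x_t-q|,\ |y_t-p|,\ |z_t-p|\le\delta\qquad\text{for all large }t.
\end{equation}
\end{proposition}

\begin{proof}
Below, $C$ denotes constants depending only on $P$, $q$, and $p$, and $\delta$ is
small in terms of these. Since $p$ is supported in $I$ and $2p\notin\Z^N$,
\[
\gamma:=\tfrac12\min_{j,k\in I}S_q[e_j+e_k-2p]>0.
\]
Suppose that the inequalities \eqref{stay} hold for $t\ge t_0$. At these times,
$j_t,k_t\in I$, $S_{x_t}\ge\frac12S_q$ on $H_I$, and $W_t\le C\delta$. Moreover,
$\theta_t|e_{j_t}-y_t|\le2\delta$ and $p$ is not pure, so $\theta_t\le C\delta$.

{\bf 1.} (The coalition members stay together.) Put $E_t:=D_t-D_{t_0}\in H_I$.
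Fix $t\ge t_0$, and let $R:=\max_{t_0\le s\le t}|E_s|$. By \eqref{mono},
\[
S_q(d_s,E_s)\le C\delta R+C|D_{t_0}|\qquad(t_0\le s<t).
\]
Apply Lemma \ref{bdd} in $H_I$ with inner product $S_q$, with
$F=\{e_j-e_k:j,k\in I\}$ and $\kappa=w_t+C\delta R+C|D_{t_0}|$. It gives
$R\le C(w_t+\delta R+|D_{t_0}|)$. For small $\delta$ the term $\delta R$ can be
absorbed, so that
\[
|D_t|\le C(w_t+|D_{t_0}|).
\]
Since $w_t\ge w_1$ and $T_t\to\infty$, the last term of \eqref{exch} satisfies
\begin{equation}\label{err}
\frac{|S_\xi[D_t]|}{2T_{t+1}}
\le Cw_t\Big(\theta_t+\frac{|D_{t_0}|^2}{w_tT_{t+1}}\Big)\le C\delta w_t
\qquad\text{for all large }t.
\end{equation}

{\bf 2.} (Regret grows.) The expression in large parentheses in \eqref{exch} is
within $C\delta$ of
\[
2S_q(e_j-p,e_k-p)+\tfrac12S_q[e_j-e_k]=\tfrac12S_q[e_j+e_k-2p]\ge\gamma .
\]
Together with \eqref{err}, this gives, for all large $t$,
\[
T_{t+1}W_{t+1}-T_tW_t\ge\frac{\Phi_{t+1}-\Phi_t}{w_t}+(\gamma-C\delta)w_t .
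\]
The sequence $\Phi_t$ is bounded below, because
$2\Phi_t\ge\frac12S_q[E_t]-C|D_{t_0}||E_t|-C|D_{t_0}|^2$. Summing and using
\eqref{tele}, we get $\liminf W_t\ge\gamma-C\delta$. For small $\delta$ this
contradicts $W_t\le C\delta$.
\end{proof}

\begin{remark}
The hypothesis $2p\notin\Z^N$ cannot be weakened to ``$p$ is not pure.'' In
Odds-Evens (OMO), the plays $(1,1,2),(2,2,1),(1,1,2),\dots$ form a classical run
converging to the equilibrium $(1/2,1/2)$. In Rock-Paper-Scissors (OMO), the
proposition shows that no run converges to the center, although the center
minimizes $\phi$. This agrees with the trials in \cite[\S 6.4]{BBDJZ}.
\end{remark}

\subsection{Generic games}
Let $p$ be a symmetric equilibrium with support $I$. By \eqref{id},
$P(e_i,p,p)=P(p,e_i,p)=0$ for $i\in I$. On $H_I$ define
$M_p(\xi,\eta):=P(\xi,\eta,p)$, so that $S_p=M_p+M_p^T$ by \eqref{sym}. We call
$p$ \emph{nondegenerate} if
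\begin{itemize}
\item[(a)] $P(e_i,p,p)<0$ for all $i\notin I$;
\item[(b)] $M_p$ and $S_p$ are nonsingular on $H_I$;
\item[(c)] $p$ is not the midpoint of an edge of $\Delta$.
\end{itemize}
By (a) and \eqref{id}, the set of pure best replies of each player at $(p,p,p)$ is
then exactly $I$. We call a game \emph{generic} if all its symmetric equilibria
are nondegenerate and it does not lie on the boundary of the set of fair games.

\begin{lemma}\label{generic}
Almost every game is generic. A generic game has finitely many symmetric
equilibria. In a generic fair game, $\phi(y,z)=0$ implies $y=z$.
\end{lemma}

\begin{proof}
The fair games form a semialgebraic set, whose boundary has measure zero.

Next, fix $p\in\Delta$ with support $I$. For $\xi,\eta\in H$ we have
$P^B(\xi,p,p)=2\xi\cdot Bp$ and $P^B(\xi,\eta,p)=\xi\cdot B\eta$. As $p\notin H_I$,
the linear map
\[
P\mapsto(\ell,M_p),\qquad \ell:=P(\cdot,p,p)|_H,
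\]
is onto the pairs consisting of a linear form on $H$ and a bilinear form on $H_I$.
Note that $P(e_i,p,p)=\ell(e_i-p)$. For $p$ to be an equilibrium we need
$\ell|_{H_I}=0$, which has codimension $|I|-1$. Failure of (a) or (b) imposes a
further nontrivial polynomial equation. Since $p$ ranges over a set of dimension
$|I|-1$, the games with such an equilibrium lie in a semialgebraic set of positive
codimension. Failure of (c) involves only finitely many $p$, each imposing a
nontrivial linear equation. This proves the first assertion.

An equilibrium $p'$ close to a nondegenerate one $p$ has the same support, by (a).
For $\xi\in H_I$ we then have
$0=P(\xi,p',p')=2M_p(\xi,p'-p)+O(|\xi||p'-p|^2)$, so $p'=p$ by (b). Finiteness
follows by compactness.

Finally, let the game be fair, with $\phi(y,z)=0$ and $y\ne z$. Choose $h\in\R^N$
with $h\cdot y=1$ and $h\cdot z=-1$, and put $B=-hh^T$. Then $P^B(e_i,y,z)=-2$ for
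all $i$. So $P+\varepsilon P^B$ is unfair for every $\varepsilon>0$, and $P$ is not
generic.
\end{proof}

\subsection{Optimality implies instability}

\begin{lemma}\label{second}
If $p$ is a nondegenerate symmetric equilibrium with support $I$, and $(p,p)$ is a
local minimizer of $\phi$, then $S_p$ is positive definite on $H_I$.
\end{lemma}

\begin{proof}
Otherwise, by (b), there is an $h\in H_I$ with $S_p[h]<0$. Choose $g\in H_I$ such
that $2M_p(\xi,g)=P(\xi,h,h)$ for all $\xi\in H_I$. For small $\varepsilon$, the
points $y,z=p+\varepsilon^2g\pm\varepsilon h$ lie in $\Delta$, and for $i\in I$,
\[
P(e_i,y,z)=\varepsilon^2\big(2P(e_i,g,p)-P(e_i,h,h)\big)+O(\varepsilon^4).
\]
By the choice of $g$, the coefficient of $\varepsilon^2$ does not depend on
$i\in I$. It therefore equals its $p$-average, $2P(p,g,p)-P(p,h,h)=S_p[h]<0$. For
$i\notin I$, we have $P(e_i,y,z)<0$ by (a). Thus $\phi(y,z)<0=\phi(p,p)$ for all
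small $\varepsilon\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{drag}
Let $p$ be a nondegenerate symmetric equilibrium. There are constants
$C,\varepsilon_0>0$, independent of the run, with the following property. If
$0<\varepsilon\le\varepsilon_0$ and $|y_t-p|,|z_t-p|\le\varepsilon$ for all large
$t$, then $\limsup|x_t-p|\le C\varepsilon$. If in addition $p$ is pure, the run
converges to $(p,p,p)$.
\end{lemma}

\begin{proof}
Let $I$ be the support of $p$. By (a), player 1 eventually plays only in $I$, so
the distance from $x_t-p$ to $H_I$ tends to zero. If $p$ is pure, this means
$x_t\to p$. Then $p$ is eventually the only best reply of players 2 and 3, and the
run converges.

In general, fix a large $t$ and $l\in I$, and let $s\ge t$ be the first time with
$j_s=l$. Such a time exists, since otherwise the $l$th coordinate of $y$ would
tend to zero. We have $(y_s)_l=(y_t)_lT_t/T_s$, and both coordinates lie within
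$\varepsilon$ of $p_l>0$. Hence $1-T_t/T_s\le C\varepsilon$, and so
$|x_s-x_t|\le C\varepsilon$. As $l$ is a best reply at time $s$,
\[
P(x_t,e_l,p)\le\min_jP(x_t,e_j,p)+C\varepsilon .
\]
This holds for every $l\in I$. Therefore
$|P(x_t-p,h,p)|=|P(x_t,h,p)|\le C\varepsilon|h|$ for all $h\in H_I$, and the
nonsingularity of $M_p$ gives the result.
\end{proof}

\subsection{Conclusion}
We can now prove the main lower bound.

\begin{theorem}\label{main}
For every generic game, and hence for almost every game, there is a $\delta>0$
such that every run has the following properties.

\textup{(i)} If $p$ is a non-pure symmetric equilibrium and $(p,p)$ is a local
minimizer of $\phi$, then $\limsup\max\{|y_t-p|,|z_t-p|\}\ge\delta$.

\textup{(ii)} If $V_A=0$, then either the run converges to $(p,p,p)$ for a pure
symmetric equilibrium $p$, or $\limsup\phi(y_t,z_t)\ge\delta$.
\end{theorem}

\begin{proof}
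(i) By Lemma \ref{second} and conditions (a) and (c), Proposition \ref{repel}
applies to $(p,p,p)$. By Lemma \ref{drag}, a run with $(y_t,z_t)$ eventually close
enough to $(p,p)$ would satisfy \eqref{stay}. There are only finitely many $p$, so
a single constant $\delta_1$ serves for all of them.

(ii) By Lemma \ref{generic}, the zeros of $\phi$ are the finitely many points
$(p,p)$ with $p$ a symmetric equilibrium. All of them are minimizers. Distinct
equilibria have distinct supports. Indeed, if $p$ and $p'$ have the same support,
then
\[
S_p[p'-p]=-P(p,p',p')+2P(p,p',p)=0,
\]
and Lemma \ref{second} gives $p'=p$.

Let $\mu$ be the least positive coordinate of any symmetric equilibrium. Choose
$\varepsilon>0$ smaller than $\delta_1$, than $\mu/3$, and than each of the
constants $\varepsilon_0$ of Lemma \ref{drag}. By compactness, there is a
$\delta\in(0,\delta_1]$ such that $\phi(y,z)<\delta$ puts both $y$ and $z$ within
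$\varepsilon$ of a common symmetric equilibrium.

Suppose that $\limsup\phi(y_t,z_t)<\delta$. For large $t$, let $p^t$ be such an
equilibrium for $(y_t,z_t)$. Since $\theta_t\le1/2$, every $l$ in the support of
$p^t$ satisfies $p^{t+1}_l\ge(\mu-\varepsilon)/2-\varepsilon>0$. So the supports
increase with $t$, and $p^t$ is eventually equal to a fixed $p$. By (i), $p$ is
pure. By Lemma \ref{drag}, the run converges to $(p,p,p)$.
\end{proof}

\begin{corollary}\label{wrong}
In a generic game, suppose that a run converges and that its limiting payoff is
zero. Then either the limit is a pure symmetric equilibrium, or $V_A<0$.
\end{corollary}

\begin{proof}
The limit is a joint Nash equilibrium, so $\phi(y_t,z_t)\to0$. Apply
Theorem \ref{main}(ii).
\end{proof}

\begin{corollary}\label{open}
Every game sufficiently close to \eqref{B} is fair, has no pure symmetric
equilibrium, and has no convergent run.
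\end{corollary}

\begin{proof}
In a nearby game, $S_x$ is still positive definite on $H$ for all $x\in\Delta$.
Fairness follows from \eqref{faircrit}. By \eqref{WS}, every joint Nash
equilibrium has the form $(q,p,p)$. By Proposition \ref{ex1} and compactness, $p$
is close to $u$, so $2p\notin\Z^3$. Proposition \ref{repel} thus excludes every
possible limit.
\end{proof}

\begin{remark}
The game \eqref{B} is itself generic. Three strategies are the fewest for which a
fair game can lack a pure symmetric equilibrium. For, if $N=2$ and
$P_{211},P_{122}>0$, then $\phi(e_1,e_2)<0$ by \eqref{id}.
\end{remark}

\section{Example 3: counter machines}\label{s:eg3}
We finish by showing that there is no effective criterion for convergence.
Consider a classical run in the game \eqref{PB}, with all three players starting
at the same pure strategy $0$. When $x=y=z$, identity \eqref{id} shows that all
players have the same best replies, namely the largest coordinates of $Bx$. As
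long as there are no ties, the players therefore act alike, and the scores
$v_t:=tBx_t$ satisfy
\begin{equation}\label{water}
v_1=Be_0,\qquad v_{t+1}=v_t+Be_{i_t},\qquad i_t=\operatorname{argmax}_i\,(v_t)_i .
\end{equation}
Recursions of this kind are known to be able to compute, under the name of the
Waterfall Model \cite{Wa}; see \cite{AFP} for a related result on replicator
dynamics. We give a direct encoding.

Take a two-counter program \cite{Mi}, started with both counters $c_1,c_2$ at
zero. Each nonterminal instruction is an increment followed by a jump, or a test.
A test has a zero branch, which jumps, and a nonzero branch, which decrements and
jumps. There are two terminal instructions, \emph{yes} and \emph{no}. Since such
programs simulate Turing machines, no decidable set contains all the programs that
reach \emph{yes} and none of those that reach \emph{no}.

Besides the strategy $0$, introduce one strategy for each increment, one for each
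branch of each test, one for \emph{yes}, and three for \emph{no}. To a
configuration of the program assign the vector
\[
\sigma_i:=4\cdot\mathbf 1\{i\text{ belongs to the current instruction}\}+\beta_i .
\]
Here $\beta_i=1-2c_m$ if $i$ is the zero branch of a test of $c_m$;
$\beta_i=0,\frac13,\frac23$ for the three strategies of \emph{no}; and $\beta_i=0$
otherwise. At a nonterminal instruction, the unique largest coordinate of $\sigma$
is the transition that the program takes next. Each transition changes $\sigma$ by
a vector that does not depend on the counters.

Let that vector be the column of $B$ for the transition, and let column $0$ be the
initial value of $\sigma$. Let the column of \emph{yes} be zero. In the three
columns of \emph{no}, place the matrix \eqref{B} in the three rows of \emph{no},
and zeros elsewhere. Then \eqref{water} follows the program, without ties, until
it reaches a terminal instruction.

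At \emph{yes}, the same strategy is played forever, and the run converges.

At \emph{no}, the scores of its three strategies start at $4$ or more, and their
sum grows by $1$ at each step. All other scores stay at most $1$. So only these
three strategies are played. They never tie, as their scores are distinct modulo
$1$. Since their diagonal entries equal $1$, we have
$\liminf\max_i(v_t)_i/t\ge1$. If the run converged, its limit would be a symmetric
equilibrium of \eqref{B}, hence uniform on the three strategies. This would give
$\max_i(v_t)_i/t\to1/3$, so the run does not converge. We obtain the following.

\begin{proposition}\label{ex3}
No algorithm, given a game with rational payoffs and a common pure starting
strategy, decides whether the classical run converges. This remains true under the
promise that the run meets no ties.
\end{proposition}

\section{Discussion and open problems}\label{s:disc}
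The questions of \cite[\S A.1]{BBDJZ} thus have largely negative answers. The
convergence observed there on Rock-Paper-Scissors does not extend to all
$3\times3\times3$ games, and neither restarting nor any step sizes satisfying
\eqref{steps} can restore it. The cause is that one quadratic form governs both
optimality and stability. Positivity of $S_p$ is what prevents the coalition from
profiting by splitting into $p+h$ and $p-h$. The same positivity feeds the
oscillation of their common strategy against player 1.

\subsection{Open problems}
Theorem \ref{main}(ii) bounds the upper limit of the error $\phi(y_t,z_t)-V_A$.
It does not exclude that occasional pairs $(y_t,z_t)$ are nearly optimal, even in
Example 1, where the full triple stays away from equilibrium. It would be useful
to know how well the best iterate can do.

When $V_A<0$, the optimal pairs have $y\ne z$, and our argument does not apply to
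them. For an open set of games, can such an optimum attract all nearby runs with
small, vanishing steps when both coalition members mix?

Finally, the exchange in Lemma \ref{key} is special to coalitions of two. We do
not know whether Proposition \ref{repel} holds for $n$ players, with the exception
$2p\in\Z^N$ replaced by $(n-1)p\in\Z^N$.

\appendix

\section{A boundedness lemma}\label{s:bdd}
The following is a form of the perceptron boundedness theorem; see Block and Levin
\cite{BL}. We include a proof because we need variable step lengths and a bound
linear in $\kappa$.

\begin{lemma}\label{bdd}
Let $F$ be a finite subset of a Euclidean space. There is a constant $C_F$ with
the following property. Let $\kappa>0$ and $E_0=0$, and suppose for $0\le s<m$ that
\[
E_{s+1}=E_s+w_sd_s,\qquad d_s\in F,\qquad 0\le w_s\le\kappa,\qquad
\langle d_s,E_s\rangle\le\kappa .
\]
Then $|E_s|\le C_F\kappa$ for all $s\le m$.
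\end{lemma}

\begin{proof}
After shortening the sequence, we may assume that $|E_s|$ is largest at $s=m$. For
$G\subset F$, let $\Pi_G$ be the orthogonal projection onto the span of $G$. Choose
$A\ge1$ such that $|d|\le A$ for all $d\in F$, and
$|\Pi_Gv|\le A\max_{d\in G}|\langle d,v\rangle|$ for all $v$ and all nonempty
$G\subset F$. Put $K=4A^2$.

Among the $|F|+1$ disjoint intervals $(\rho,K\rho]$, with $\rho=K^l\kappa$ and
$0\le l\le|F|$, one contains none of the numbers $|\langle d,E_m\rangle|$,
$d\in F$. Fix this $\rho$, and set
\[
G:=\{d\in F:|\langle d,E_m\rangle|\le\rho\},\qquad Q:=E_m-\Pi_GE_m ,
\]
so that $|E_m-Q|\le A\rho$.

We claim that $\langle Q,E_s\rangle\ge|Q|^2$ for all $s\le m$. This holds with
equality at $s=m$. If it holds at $s+1$, then
\[
|E_{s+1}-Q|^2\le|E_{s+1}|^2-|Q|^2\le|E_m|^2-|Q|^2\le A^2\rho^2 .
\]
Hence $|E_m-E_s|\le3A\rho$, and
$\langle d_s,E_m\rangle\le\kappa+3A^2\rho\le K\rho$. If $d_s\in G$, then
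$\langle d_s,Q\rangle=0$. If $d_s\notin G$, the choice of $\rho$ forces
$\langle d_s,E_m\rangle<-K\rho$, and so $\langle d_s,Q\rangle<-K\rho+A^2\rho<0$.
In both cases $\langle Q,E_s\rangle\ge\langle Q,E_{s+1}\rangle$, which proves the
claim.

At $s=0$ the claim gives $Q=0$. Therefore $|E_m|\le A\rho\le AK^{|F|}\kappa$.
\end{proof}

\end{document}
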